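# The Communication Cost of Finding and Counting Rare Distributed Traces

Claude

*Autonomous unpublished manuscript*

**Abstract.** Whether a trace is of interest often depends on spans recorded by different services. Sampling then misses rare cases, and collecting all spans is expensive. We study how much communication is needed for a fixed finite catalog of trace types and runs with up to $N$ spans. Deciding whether a given abnormal type occurs costs either $O(1)$ or $\Omega(\sqrt N)$ bits in each of three settings: at most three services, at least two replicas of every service, or normal types that satisfy a pairwise connectivity condition. The lower bound allows unlimited interaction. In the first two settings, detection is cheap exactly when the abnormal type is not an integer combination of normal ones. In these two settings, one two-round sampling scheme also answers every question about type counts with $O((b+\log N)^4\log^4N)$ bits if any protocol answers it with $b$ bits. This extends the classification of permutation-invariant communication problems from two parties to three. For four unreplicated services, the integer criterion is false.

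## 1 Introduction

A distributed trace consists of spans that share an identifier but are recorded on different hosts [1, 2]. Many faults are visible only in a combination of spans. A request may reach service $A$ and never reach service $B$, although each recorded span looks normal. No host can then tell that the trace should be kept.

A tracing system must therefore communicate to find such traces. We ask how much, when the hosts may compute and exchange anything they like.

### 1.1 Overview

We first consider a single abnormal trace type. We give a condition under which it can be detected with $O(1)$ bits and one under which $\Omega(\sqrt N)$ bits are needed. Both apply to any number of services, and we prove that they are exhaustive in three settings.

We then turn to estimation. Coded trace sampling generalizes partial trace sampling by observing traces modulo integer lattices. For at most three services, or for replicated services, it is polynomially optimal for all questions about type counts at once. All proofs are in the appendix.

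### 1.2 Trace Sampling

Head-based sampling keeps a random subset of the traces. Tail-based sampling selects interesting traces, but it first sends all spans to a collector. Ertl [1] analyzes partial trace sampling, in which every span has its own rate and all spans of a trace share one random number. His estimator is unbiased for arbitrary quantities. His variance comparisons, however, exclude quantities such as the number of traces that called $A$ but not $B$.

Retroactive sampling [3] buffers spans locally and collects a trace when some host detects a symptom. Our results concern the case where no host sees one.

### 1.3 Communication Complexity

Questions about type counts are invariant under permutations of the identifiers. For two parties with binary inputs, Ghazi, Kamath, and Sudan [4] characterized the cost of such problems up to polynomial factors. Guan et al. [5] treated quantum protocols, and Huang and Ye [6] treated all fixed alphabets. Our scheme extends the subsampling and sparse recovery of [6] from graph cuts to lattices. Integer combinations also appear in a streaming lower bound for scalar frequencies [7].

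With three hosts, a problem can be hard although it becomes easy whenever two hosts are merged. The class also includes number-on-forehead disjointness, for which Sherstov [8] proved an $\Omega(\sqrt N)$ bound. We obtain that order for every hard detection problem on three hosts. The last step of our proof is Razborov's polynomial method [9].

### 1.4 Cancelling Words

Our integer criterion is a form of Abelian embedding [10]. Our general hardness condition uses words known as refutations of XOR games [11] and as Catalan identities [12]. A recent preprint [13] shows that the bias of an XOR game decays exponentially under repetition if its commuting-operator bias is below one. We take from it the idea of eliminating words in the order of their first repetitions (Lemmas 4 and 5).

That result concerns a fixed distribution, whereas our abnormal type may occur only once. We bridge this gap by proving that correlations stay bounded under complex perturbations that leave the support of the distribution. The group arguments in Lemmas 7 and 8 are related to those of Bene Watts and Helton [14] and Bridson and Miller [15].

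## 2 Methodology

There are $k\ge2$ services. Each records at most one span per trace, with a value from a finite set. Several spans of one service can be merged into one value. A *type* is a tuple $X=(X_1,\dots,X_k)$, where $X_j=\bot$ means that service $j$ was not visited. The empty type is denoted by $0$.

We identify a type with its indicator vector in $\mathbb Z^d$, which has one coordinate for each service and each of its span values other than $\bot$. The lattice of integer combinations of a set $\mathcal N$ of types is $\langle\mathcal N\rangle$.

We fix a finite catalog $\mathcal T$ of nonempty types. A *run* has at most $N\ge 2$ spans, and its traces have distinct identifiers from $\{1,\dots,U\}$, where $3N\le U\le N^{O(1)}$. Its *workload* is the vector $n$ of type counts $n_X$. We consider two deployments.

- In a *single* deployment, each service has one host.
- In a *replicated* deployment, each service has at least two hosts. A span may be recorded on any of them, and protocols must handle every placement.

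Each host knows the values and identifiers of its own spans. A protocol may use shared randomness and any number of rounds of broadcasts. Its cost is the total number of bits, and its error on each admissible run is at most $1/3$. Constants may depend on the catalog and the number of hosts.

### 2.1 Detection Problem

Let $\mathcal N$ be a set of normal types and let $Z\notin\mathcal N$. Given a run with types in $\mathcal N\cup\{Z\}$, we want to know whether $Z$ occurs.

A sequence of symbols *cancels* if it can be erased by repeatedly deleting two equal neighbors. A word of types is *cancelling* if, for every service, the sequence of its entries cancels. Here $\bot$ counts as an ordinary symbol.

- $Z$ is *masked* by $\mathcal N$ if there is a cancelling word that ends in $Z$ and whose other letters lie in $\mathcal N\cup\{0\}$.
- $Z$ is *separated* from $\mathcal N$ if there are maps $\varphi_j$ from the entries of service $j$ to finite groups, with $\varphi_j(\bot)=1$, such that $\varphi(Z)=(\varphi_j(Z_j))_j$ is outside the subgroup generated by $\varphi(\mathcal N)$.

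**Theorem 1.** *In a single deployment with any number of services, detecting a separated type costs $O(1)$ bits, with one message per host. Detecting a masked type costs $\Omega(\sqrt N)$ bits, even if it occurs at most once.*

Link two types if they have the same entry at some service. This divides $\mathcal N\cup\{0\}$ into components. A component is *pairwise connected* if, for every two services, the pairs of entries occurring in it form a connected bipartite graph. We consider three settings:

- **(a)** a single deployment with at most three services;
- **(b)** a replicated deployment with any number of services;
- **(c)** a single deployment with any number of services, in which every component of $\mathcal N\cup\{0\}$ is pairwise connected.

**Theorem 2.** *In settings (a) and (b), detection costs $O(1)$ bits if $Z\notin\langle\mathcal N\rangle$ and $\Omega(\sqrt N)$ bits otherwise. In setting (c), it costs $\Omega(\sqrt N)$ bits if $Z$ is masked and $O(1)$ bits otherwise.*

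### 2.2 Detection by Example

Suppose that $(a,b)$ is the only normal type and $Z=(a,\bot)$. Both hosts count their spans on the same random half of the identifiers and compare parities. If $(\bot,b)$ is also normal, then
$$(\bot,\bot),\ (\bot,b),\ (a,b),\ (a,\bot)$$
is cancelling, and detection becomes expensive.

For a second example, let the normal types be the triples in $S_3^3$ with $xyz=1$, and let the product of $Z$ be a 3-cycle. If any two hosts are merged, an equality test detects $Z$. But any maps into an Abelian group that sum to zero on all normal triples are homomorphisms up to constants, so they also sum to zero on $Z$. Hence $Z\in\langle\mathcal N\rangle$, and three separate hosts need $\Omega(\sqrt N)$ bits.

### 2.3 Coded Trace Sampling

Discarding spans amounts to reducing a trace modulo a lattice spanned by unit vectors. Partial trace sampling thus shows a trace modulo a lattice that shrinks as its random number decreases. We instead use lattices spanned by trace types. Reducing modulo the frequent types erases their traces, although no host knows which traces these are.

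From now on, $L$ ranges over the lattices generated by subsets of $\mathcal T$, including $\{0\}$, and
$$|n|_L=\sum_{X\notin L}n_X .$$
Every identifier $i$ has an independent shared uniform number $R_i\in[0,1)$. It belongs to level $\ell\in\{0,\dots,\lceil\log_2N\rceil\}$ if $R_i<2^{-\ell}$. For a budget $s\ge1$, put $s'=\lceil Cs\log N\rceil$ with a large constant $C$.

**Algorithm 1: Coded trace sampling.**

1. For each level, take $\Theta(\log N)$ random partitions of the identifiers into $8s'$ buckets and $\Theta(\log N)$ uniformly random subsets. For each bucket and subset, every host sends the vector sum of its spans in that set and level. It also sends its total span counts.
2. The backend adds the messages. For each $L$ and $\ell$, it reduces the sums modulo $L$ and assigns to each identifier the majority value of its buckets.
3. It accepts $(L,\ell)$ if at most $s'$ of these values are nonzero and they reproduce all subset sums modulo $L$.
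4. For all accepted pairs, it requests the spans of the identifiers with nonzero values.

The tables resemble invertible Bloom filters [16]. The cost is $O(s\log^4N)$ bits. If $|n|_L\le s$, then with high probability all traces outside $L$ are retrieved in full.

Lemma 9 shows that, in either deployment, the backend obtains a set $\mathcal W$ of candidate workloads. With probability at least $1-1/N$, it contains $n$, and every $n'\in\mathcal W$ has the same span totals as $n$ and satisfies
$$|n_X-n'_X|=O\left(\sqrt{\frac{(n_X+n'_X)\,|n|_L}{s}}+\frac{|n|_L}{s}\right)\quad\text{for all }L\text{ and }X\notin L.\tag{1}$$

### 2.4 Optimality

For distinct workloads with the same span totals, define
$$\kappa(n,n')=\min\left\{\frac{|n|_L+|n'|_L}{|n_X-n'_X|}\ :\ X\notin L,\ n_X\ne n'_X\right\}.$$

**Theorem 3.** *In settings (a) and (b), the optimal cost of distinguishing such workloads is at least $c\sqrt{\kappa(n,n')}-\log N$, for a constant $c>0$, and at most $O(\kappa(n,n')^2\log^4N)$.*

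*Moreover, for every $b$, Algorithm 1 can be run with $O((b+\log N)^4\log^4N)$ bits so that, with probability at least $1-1/N$, the set $\mathcal W$ contains $n$ and no workload that a $b$-bit protocol can distinguish from $n$.*

Thus, in these settings, the question may be chosen after the data has been collected. If a $b$-bit protocol computes a total or partial function of the workload, the backend evaluates that function at any member of $\mathcal W$ where it is defined. If a $b$-bit protocol estimates $\sum_Xn_Xq(X)$ within $\pm\Delta$ on all workloads, any member of $\mathcal W$ gives an estimate within $\pm2\Delta$.

### 2.5 Four Services

The integer criterion fails for four unreplicated services. We use a set of tuples from [17, 18]. Index both services and span values by $\mathbb F_2^2$, whose elements we call $0,1,2,3$. Let $A_x=(x,x,x,x)$ and $B_x=(x+j)_j$. Then
$$A_0=\sum_xB_x-\sum_{x\ne0}A_x.$$
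Nevertheless, $A_0$ can be detected among the other seven types with $O(1)$ bits.

Let $\omega(1,2)=\omega(2,3)=\omega(3,1)=1$, extend $\omega$ antisymmetrically, and set it to zero elsewhere. Each host sums $\omega$ over all pairs of its spans, in identifier order. Summed over the hosts, a pair $A_x,A_y$ contributes $4\omega(x,y)$, and every other pair contributes zero.

If $n_x$ counts type $A_x$, the backend therefore learns $n_1n_2+n_1n_3+n_2n_3$ modulo 2. The span counts give the parities of $n_x-n_0$, and together these determine the parity of $n_0$. All messages can be reduced modulo 8. Applying this to a random half of the identifiers detects $A_0$ with probability $1/2$.

### 2.6 Practical Considerations

The first-round messages do not depend on the catalog and can be added along any aggregation tree. The second round requires local span buffers, as in [3]. Our constants can be large, and we have not optimized the decoding time.

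## 3 Conclusion

For at most three services, and for any number of replicated services, integer relations between trace types determine the cost of trace analysis up to a polynomial and logarithmic factors. Coded trace sampling attains this cost without knowing the workload or the question.

Two gaps remain. We have not proved the detection dichotomy for four or more unreplicated services outside setting (c). The hard cases also lie between $\Omega(\sqrt N)$ and the cost of sending everything. A better general lower bound would improve the bound of [8] for number-on-forehead disjointness.

## Proofs

A *system* is a finite set $\Omega$ with finitely many maps $\pi_j$ on it, the *views* of the hosts. A complex measure $T$ on $\Omega$ is *contractive* if
$$\left|\sum_{x\in\Omega^r}T(x_1)\cdots T(x_r)\prod_jf_j(\pi_jx_1,\dots,\pi_jx_r)\right|\le1\tag{2}$$
for all $r$ and all functions with $|f_j|\le1$. We use three facts.

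- **(F1)** Probability measures are contractive. So is a convex combination of a contractive measure and a probability measure: expand the product and fix the coordinates drawn from the latter.
- **(F2)** It suffices to prove (2) with any constant independent of $r$ and the $f_j$. Repeating the functions on disjoint blocks raises the sum to an arbitrary power.
- **(F3)** Call a map between systems *local* if each view of the image is a function of a single view of the argument. Local maps preserve contractivity.

Let $\mu$ be a probability measure with support $P$. A linear space of real measures is *flat at $P$* if $\mu+v$ is contractive for all sufficiently small $v$ in its complex span. A measure is flat if its span is. By (F1), flatness does not depend on $\mu$ and persists when $P$ grows. Taking $f_j=1$ shows that flat measures have total mass zero. We write $[x]$ for the unit mass at $x$.

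**Lemma 1.** *Let $x_{00},x_{01},x_{10},x_{11}$ be points such that each view of $x_{ab}$ depends only on $a$ or only on $b$. Then $[x_{11}]-[x_{10}]-[x_{01}]+[x_{00}]$ is flat at $\{x_{00},x_{01},x_{10}\}$.*

*Proof.* By (F3), we may take $\Omega=\{0,1\}^2$ with the two coordinates as views. Call the measure $\nu$, and let $\mu$ be uniform on the three points. Divide the matrix $\mu+\eta\nu$ on both sides by the square roots of the marginals $(2/3,1/3)$. The result is diagonal in a fixed real orthonormal basis, with entries $1$ and $-1/2+9\eta/2$. For $|\eta|\le1/9$, all its tensor powers have operator norm 1. Cauchy–Schwarz gives (2). ∎

The next lemma is an instance of the classical cross argument for separately analytic functions [19].

**Lemma 2.** *Let $P=P_0\subseteq\dots\subseteq P_m$. Suppose that $\nu_i$ is flat at $P_{i-1}$, supported in $P_i$, and positive on $P_i\setminus P_{i-1}$. Then the span of $\nu_1,\dots,\nu_m$ is flat at $P$.*

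*Proof.* The case $m=1$ is immediate. By induction, the span $V$ of $\nu_1,\dots,\nu_{m-1}$ is flat at $P$. In coordinates on $V$, choose a polydisc $D$ about zero such that $\mu+v$ is contractive on $4D$.

For small $\varepsilon>0$, the measure $v_0=\sum_{i<m}\varepsilon^i\nu_i$ is positive on $P_{m-1}\setminus P$. We can thus choose a small closed real box $A\subset D/2$ about $v_0$ on which $\mu+v$ is a probability measure with support $P_{m-1}$. There are $c,c'>0$ such that $\mu+v+\eta\nu_m$ is contractive in both of the following cases.

1. $v\in A$ and $|\eta|\le c$. This follows from (F1) and the flatness of $\nu_m$.
2. $v\in D$ and $\eta\in[0,c']$. For large $K$ and then small $c'$, the measure $\mu+\eta(\nu_m+Kv_0)$ is a probability measure that dominates $\mu/2$. The remainder $v-\eta Kv_0$ lies in $2D$, so (F1) applies.

We may assume $c'<c/2$. Let $G(v,\eta)$ be the sum in (2) for this measure. Expand it in Chebyshev polynomials of $\eta$ on $[0,c']$, with coefficients $a_t(v)$. Case 2 gives $|a_t|\le2$ on $D$. The disc in case 1 contains a Bernstein ellipse with some parameter $\rho>1$, so $|a_t|\le2\rho^{-t}$ on $A$.

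The two-constants theorem, applied to one coordinate of $v$ after another, gives $|a_t|\le2\rho^{-\theta t}$ on $D/2$. Here $\theta>0$ depends only on $A$ and $D$. Hence $G$ is bounded, independently of $r$ and the $f_j$, on the product of $D/2$ and the ellipse with parameter $\rho^{\theta/2}$. This is a neighborhood of $(0,0)$, and (F2) completes the proof. ∎

For a set $S$ of hosts, let $\pi_S$ be their joint view. The *double along $S$* is the system of pairs $(x,x')$ with $\pi_Sx=\pi_Sx'$. For each $j\notin S$, it has two hosts, with views $\pi_jx$ and $\pi_jx'$. Let $P^{(2)}$ be the set of its pairs with both entries in $P$.

**Lemma 3.** *Let $y\in P$ and $\pi_Sx=\pi_Sy$. Suppose that $\tilde\nu$ is flat at $P^{(2)}$, supported in $P^{(2)}\cup\{(x,y)\}$, and positive at $(x,y)$ if $x\notin P$. If its two marginals are $\nu$ and $0$, then $\nu$ is flat at $P$.*

*Proof.* In each $\pi_S$-class of $P\cup\{x\}$, choose a representative $p\in P$, taking $y$ for the class of $x$. Consider the measures
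$$([u]-[p])\otimes([u']-[p])$$
with $u,u'$ in the class of $p$. They span all measures on $(P\cup\{x\})^{(2)}$ with two zero marginals. List $\tilde\nu$, its mirror image $\tilde\nu^*$, and then these measures. By Lemmas 1 and 2, their span $V$ is flat at $P^{(2)}$.

Put $T=\mu+\eta\nu$. The two marginals of $\tilde\nu$ have the same image under $\pi_S$, so the image of $\nu$ is zero. Thus $T$ and $\mu$ have the same image $\mu_S$. Define
$$T^{(2)}(u,u')=\frac{T(u)\overline{T(u')}}{\mu_S(\pi_Su)},$$
and define $\mu^{(2)}$ in the same way. The marginals of $T^{(2)}$ are $T$ and $\overline T$. Therefore $T^{(2)}-\mu^{(2)}-\eta\tilde\nu-\bar\eta\tilde\nu^*$ has zero marginals. It follows that $T^{(2)}-\mu^{(2)}$ lies in the complex span of $V$, so $T^{(2)}$ is contractive for small $\eta$.

Group the sum (2) for $T$ by the joint view of $S$, and apply Cauchy–Schwarz with weights $\mu_S^{\otimes r}$. Its squared modulus is at most the corresponding sum for $T^{(2)}$, with the functions $f_j$ and $\overline{f_j}$ for $j\notin S$. This is at most 1. ∎

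Call $\Phi:\Omega\to\Omega$ *hostwise* if each $\pi_j\Phi x$ is a function of $\pi_jx$. Then $\Phi$ acts on views as well as on measures. A view $u$ is *absorbed* by a nonempty list $\Phi_1,\dots,\Phi_t$ if either $\Phi_1u=u$, or both $u$ and $\Phi_1u$ are absorbed by $\Phi_2,\dots,\Phi_t$. The empty list absorbs nothing.

**Lemma 4.** *Let $\Phi_1,\dots,\Phi_t$ be hostwise maps that send $P\cup\{x\}$ into $P$ and absorb every view of $x$. Then $\nu=(1-\Phi_t)\cdots(1-\Phi_1)[x]$ is flat at $P$.*

*Proof.* We use induction on $t$, for all systems at once. Put $y=\Phi_1x$ and $\Psi=(1-\Phi_t)\cdots(1-\Phi_2)$, so that $\nu=\Psi([x]-[y])$. Let $S$ be the set of hosts with the same view of $x$ and $y$. If $S$ contains all hosts, the image of $\nu$ under their joint view is zero, and $\nu$ is flat. This covers $t=1$.

Otherwise, let the remaining maps act on both entries in the double along $S$. They absorb all views of $(x,y)$ and of $(y,y)$. By induction and Lemma 2,
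$$\tilde\nu=\Psi[(x,y)]-\Psi[(y,y)]$$
is flat at $P^{(2)}$. Its marginals are $\nu$ and $0$. Its only possible point outside $P^{(2)}$ is $(x,y)$, which then has coefficient 1. Lemma 3 applies. ∎

**Lemma 5.** *Let $c_1,\dots,c_{2m-1}\in P$ and $c_{2m}\in\Omega$. If each host's sequence of views cancels, then $\sum_t(-1)^t[c_t]$ is flat at $P$.*

*Proof.* Consider the system $\Omega^{2m}$, in which each host sees its whole sequence of views. For a noncrossing perfect matching $E$ of the positions, let $\Phi_E$ overwrite each right endpoint with the letter at its partner. This map is hostwise, and its images are cancelling. It sends $P^{2m}\cup\{c\}$ into $P^{2m}$, since the last position is always overwritten.

Write matchings as bracket sequences and order them lexicographically, with a closing bracket smaller than an opening one. A cancelling sequence $u$ determines a matching $E(u)$ by a stack rule: pop if the next symbol equals the top, and push otherwise. Clearly $\Phi_{E(u)}u=u$.

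We claim that $E(u)<E$ implies $E(\Phi_Eu)<E$. At the first position $t$ where the matchings differ, $E(u)$ closes and $E$ opens. The map $\Phi_E$ changes nothing before $t$, because the matchings agree there. It also leaves position $t$ unchanged. Thus $E(\Phi_Eu)$ agrees with $E(u)$ through position $t$, which proves the claim.

Consequently, the list of all $\Phi_E$ in decreasing order absorbs every cancelling sequence. Lemma 4 gives a flat measure $\nu$ that equals $[c]$ plus a combination of images of the maps $\Phi_E$. Its marginals $\nu_t$ are flat at $P$ by (F3). They are supported in $P$, except for a unit mass of $\nu_{2m}$ at $c_{2m}$.

Matched positions have opposite parity, so each image of a map $\Phi_E$ contributes zero to $\sum_t(-1)^t\nu_t$. This sum therefore equals $\sum_t(-1)^t[c_t]$, and it is flat by Lemma 2. ∎

The *signed count* of a word of types is $g=\sum_t(-1)^te_{c_t}$, where $e_X$ is the unit workload of type $X$ and $e_0=0$. If the word is cancelling, adding $g$ preserves the span totals. For a protocol, let $\operatorname{acc}(n)$ be its acceptance probability on workload $n$ with uniformly random distinct identifiers.

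**Lemma 6.** *In a single deployment, fix a cancelling word $c_1,\dots,c_{2m}$ with signed count $g$. There is a constant $C$ such that, if $n$ has at least $M\ge C$ traces of each nonempty type among $c_1,\dots,c_{2m-1}$, every $b$-bit protocol satisfies*
$$|\operatorname{acc}(n+g)-\operatorname{acc}(n)|\le C\,\frac{(b+\log N)^2}{M}.$$

*Proof.* We may assume $g\neq0$, so that $M\le N$. For each host, choose a noncrossing matching of equal entries. These matchings form a graph on the positions. Each component gives a cancelling subword, and $g$ is the sum of their signed counts, up to signs. The component of the last position has a positive sign, and the others contain only frequent or empty types. By the triangle inequality, we may assume that the graph is connected.

Take the positions as a system, in which a host's view of a position is its pair in that host's matching. By Lemma 5, $\delta=\sum_t(-1)^t[t]$ is flat at $P=\{1,\dots,2m-1\}$. By connectivity, every measure with zero image under all views is a multiple of $\delta$.

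We construct a protocol whose input is a sequence of $r=\lfloor M/(4m)\rfloor$ positions, with histogram $h$. The hosts first announce how often each of their views occurs. This determines $h^0=h-h_{2m}\delta$, and $\|h^0\|_1\le4mr\le M$. They turn each occurrence of $t$ into a trace of type $c_t$ and add public traces with workload $n-\sum_th^0_te_{c_t}\ge0$. They then run the given protocol with shared random distinct identifiers, of which at most $3N$ are needed. The resulting workload is $n+h_{2m}g$, and the cost is $b'=b+O(\log N)$.

Let $\mu$ be uniform on $P$. If the positions are drawn independently from $\mu+\eta\delta$, the acceptance probability is
$$G(\eta)=\sum_{i=0}^r\binom ri\eta^i(1-\eta)^{r-i}\operatorname{acc}(n+ig).$$
For fixed shared randomness, the indicator of each transcript is a product of functions of the hosts' inputs. Flatness thus gives $|G(\eta)|\le2^{b'}$ on a complex disc $|\eta|\le\eta_0$, where $\eta_0\in(0,1)$ depends only on the word.

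By Cauchy's estimates, the Taylor polynomial of degree $b'$ differs from $G$ by at most 1 on $[0,\eta_0/2]$. It is therefore bounded by 2 there. Markov's polynomial inequality gives $|G'(0)|\le8b'^2/\eta_0$. Finally, $G'(0)=r(\operatorname{acc}(n+g)-\operatorname{acc}(n))$. ∎

We construct cancelling words using free groups. Given a set $P$ of tuples and a base tuple $o\in P$, let $F$ be the free group on $P$ with $o$ set to 1. Let $F_j$ be the free group on the $j$-th entries with $o_j$ set to 1. Write $\pi_j:F\to F_j$ for the projection, $K_j$ for its kernel, and $F'$ for the commutator subgroup.

Suppose that $\pi_j(w)=z_j$ for all $j$. By inserting copies of $o$, write $w=c_1c_2^{-1}\cdots c_{2m-1}$. Then $c_1,\dots,c_{2m-1},z$ is cancelling. To see this, map $F_j$ by $a\mapsto ao_j$ into the free product of groups of order two generated by the entries. The product of the $j$-th entries of the word is then 1, which means that they cancel.

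In setting (b), we use two replicas per service. A type with a placement is then a type of a single deployment with $2k$ hosts.

**Lemma 7.** *In setting (a) or (b), let $Z=\sum_{X\in\mathcal N}\lambda_XX$ with integer coefficients, where $Z\in\mathcal N$ is allowed. There is a cancelling word that ends in $Z$, has its other letters in $\mathcal N\cup\{0\}$, and has signed count $e_Z-\sum_X\lambda_Xe_X$. In setting (b), the letters carry placements, and the signed count is placed entirely on the first replicas.*

*Proof.* **Setting (b).** Let $P$ consist of $o=0$ and all placements of types in $\mathcal N$. Start with $w=\prod_XX^{\lambda_X}$, placed on the first replicas. At each host $j$, its image differs from $Z_j$ by an element of $F_j'$.

Given two span values $a,b$ of host $j$, choose types in $\mathcal N$ that contain them. Place both on host $j$, and on different replicas at every other service. Their commutator maps to $[a,b]$ at host $j$ and to 1 elsewhere. Conjugates of these commutators generate $F_j'$. Hence an element of $F'$ corrects all the differences, without changing any exponent sum.

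**Setting (a).** We may assume $k=3$. Move the negative terms of the equation to the side of $Z$, and pad with empty types until both sides have equally many terms. For each host, match equal entries between the sides. This gives a cubic bipartite multigraph on the terms.

In each component, choose a vertex $z$ on the side of $Z$, taking $Z$ itself in its own component. Regard vertices as triples of edges, and let $P$ be the other vertices of the component. The set $P$ is connected, since a regular bipartite multigraph has no cut vertex. It suffices to find $w\in F$ with $\pi_j(w)=z_j$ for all $j$. By connectivity, the resulting word has signed count $+1$ on the side of $z$ and $-1$ on the other side. We then concatenate the words of all components, with that of $Z$ last.

Start with a product $w$ of the vertices in $P$, signed so that each $u_j=\pi_j(w)^{-1}z_j$ lies in $F_j'$. For $i\ne j$, the group $F/K_iK_j$ is free on the components of the graph of $i$-th and $j$-th entries, with the base component set to 1. The images of $z_i$ and $z_j$ there are generators or 1, and they agree after Abelianization. They are therefore equal. So $u_i=1$ implies $u_j\in\pi_j(K_i)$.

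First multiply $w$ by an element of $F'$ to make $u_1=1$. Since $F_2/\pi_2(K_1)$ is free, Hopf's formula gives
$$u_2\in\pi_2(K_1)\cap F_2'=[\pi_2(K_1),F_2].$$
An element of $[K_1,F]$ therefore makes $u_2=1$. Now $u_3\in H_1\cap H_2\cap F_3'$, where $H_i=\pi_3(K_i)$. If this intersection lies in $[H_1,H_2]$, an element of $[K_1,K_2]$ finishes the correction.

To prove the inclusion, regard the third entries as the edges of a bipartite graph. Side $i$ consists of the components of the graph of $i$-th and third entries. This bipartite graph is connected, and $H_i$ is the kernel of the map that sends each edge to its endpoint on side $i$. Choose a spanning tree rooted at the base edge.

- For each other tree edge $e$, let $e'$ be its parent edge. Put $ee'^{-1}$ in $B_i$ if they meet on side $i$.
- For each non-tree edge $e$, let $t_e$ be the alternating product along the tree path between its endpoints. Put $et_e^{-1}$ in $B_0$.

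Then $B_0\cup B_1\cup B_2$ is a free basis of $F_3$, and $H_i$ is the normal closure of $B_0\cup B_i$. Thus
$$F_3/[H_1,H_2]\cong\mathbb Z^{B_0}\times F(B_1)\times F(B_2).$$
The image of $H_1\cap H_2$ is the first factor, which meets the commutator subgroup trivially. ∎

**Lemma 8.** *If $Z\notin\langle\mathcal N\rangle$, then $Z$ is separated by maps into a finite cyclic group. In setting (c), $Z$ is masked or separated.*

*Proof.* For the first claim, choose a homomorphism from $\mathbb Z^d/\langle\mathcal N\rangle$ to a finite cyclic group that is nonzero on $Z$, and restrict it to each service.

For the second, we may assume $Z\in\langle\mathcal N\rangle$. Then $Z$ is an integer affine combination of $\mathcal N\cup\{0\}$. Summing the coefficients over each component shows that all entries of $Z$ occur in one component $P$. Choose a base tuple in $P$, taking $0$ if possible.

Pairwise connectivity gives $\pi_j(K_i)=F_j$ for $i\ne j$. An iterated commutator with one entry from each $K_i$, $i\ne j$, is trivial at all hosts but $j$. Hence the image $G$ of $F$ in $\prod_jF_j$ contains $\prod_j\gamma_{k-1}(F_j)$, where $\gamma$ denotes the lower central series.

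If $Z\in G$, then $Z$ is masked. Otherwise, we use that every subgroup of a finitely generated nilpotent group is an intersection of subgroups of finite index [20]. Some finite quotient of $\prod_jF_j$ thus separates $Z$ from $G$. So does the product of the images of the $F_j$ in that quotient. Mapping all entries outside $P$ to 1 gives the required maps. ∎

*Proof of Theorems 1 and 2.* Suppose that $Z$ is separated, and let $G$ be generated by $\varphi(\mathcal N)$. Following [21], the hosts select a uniformly random subset of identifiers and send the ordered products of their group elements. If all traces are normal, the resulting tuple lies in $G$. Otherwise, consider the last trace of type $Z$. All later factors lie in $G$, so at most one of the two choices for this trace gives a product in $G$. Two repetitions suffice. For cyclic groups the order is irrelevant, so this also works with replicas.

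Suppose that $Z$ is masked, by a word with signed count $g$. Let $n$ contain $\lfloor N/(k|\mathcal N|)\rfloor$ traces of each normal type. Then $n+g$ contains exactly one trace of type $Z$, and Lemma 6 gives $b=\Omega(\sqrt N)$. This proves Theorem 1. Theorem 2 follows from Lemmas 7 and 8, using placed types in setting (b). ∎

**Lemma 9.** *Algorithm 1 costs $O(s\log^4N)$ bits and yields a set $\mathcal W$ with the properties stated in Section 2.3.*

*Proof.* There are $O(s'\log^2N)$ counters of $O(\log N)$ bits each. The second round concerns $O(s'\log N)$ identifiers.

Fix $L$ and $\ell$. If at most $s'$ traces of this level lie outside $L$, each bucket of an identifier gives its correct value with probability at least $7/8$. All majorities are therefore correct with high probability. An incorrect vector passes each independent subset test with probability at most $1/2$. So, with high probability, all such pairs are accepted and all accepted pairs are correct.

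For an accepted pair and $X\notin L$, the backend learns the number $Y$ of traces of type $X$ in level $\ell$. Let $\mathcal W$ consist of the workloads $n'$ with the reported span totals that satisfy all conditions
$$Y=n'_X\quad(\ell=0),\qquad|2^\ell Y-n'_X|\le C\left(\sqrt{2^\ell n'_X\log N}+2^\ell\log N\right)\quad(\ell>0).$$
Bernstein's inequality shows that $n\in\mathcal W$ with high probability. It also shows that, for each $L$, the first level with $2^{-\ell}|n|_L\le s'/2$ is accepted. Either this is level 0, or $2^\ell\le4|n|_L/s'$. Comparing the conditions for $n$ and $n'$ gives (1). With large enough constants, the total failure probability is at most $1/N$. ∎

**Lemma 10.** *In settings (a) and (b), a $b$-bit protocol that distinguishes workloads $n,n'$ with equal span totals satisfies $(b+\log N)^2=\Omega(\kappa(n,n'))$.*

*Proof.* We may assume that $\kappa=\kappa(n,n')$ exceeds a large constant. Choose *pivots* greedily: $X^{(j)}$ maximizes $n_X+n'_X$ among the types outside $L_{j-1}=\langle X^{(1)},\dots,X^{(j-1)}\rangle$. Call this maximum $m_j$. Then $m_1\ge m_2\ge\cdots$, and the definition of $\kappa$ gives
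$$|n_X-n'_X|\le|\mathcal T|\,m_j/\kappa\qquad\text{for }X\in L_j\setminus L_{j-1}.$$
In particular, both workloads have at least $m_j/3$ traces of type $X^{(j)}$.

We transform $n$ into $n'$ in two phases. First, express each non-pivot $X\in L_j\setminus L_{j-1}$ through the first $j$ pivots. Add or subtract this relation until the count of $X$ is correct. This takes $O(m_j/\kappa)$ steps.

The remaining difference is supported on the pivots, is $O(m_j/\kappa)$ at $X^{(j)}$, and has zero span totals. Its last nonzero coefficient is therefore a multiple of the order of the corresponding $X^{(j)}$ modulo $L_{j-1}$, and this order is finite. A fixed relation between the first $j$ pivots removes that coefficient in $O(m_j/\kappa)$ steps. We continue with decreasing $j$.

All relations come from a finite list that depends only on $\mathcal T$. The count of $X^{(j)}$ changes by $O(m_j/\kappa)$ in total, so it stays at least $m_j/4$. All other counts stay nonnegative. In setting (b), we initially spread each pivot evenly over all placements and put the other traces on the first replicas. Whenever pivot $j$ is used, each of its placements then has $\Omega(m_j)$ traces.

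Steps with index $j$ occur only if $m_j=\Omega(\kappa)$, so Lemmas 6 and 7 apply. Each such step changes the acceptance probability by $O((b+\log N)^2/m_j)$. The total change is $O((b+\log N)^2/\kappa)$, and it must be at least $1/3$. ∎

*Proof of Theorem 3.* Lemma 10 is the lower bound. By (1), every $n'\in\mathcal W\setminus\{n\}$ satisfies $\kappa(n,n')=\Omega(\sqrt s)$. Taking $s=C\kappa^2$ gives the upper bound. Taking $s=C(b+\log N)^4$ and applying Lemma 10 gives the last claim. ∎
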